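\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ib}{{\bar{\mathcal I}}}
\newcommand{\Jb}{{\bar{\mathcal J}}}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{Identification of Unobservable Data Attacks Through Matrix Decomposition: A Proof Without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Gao et al.\ that a convex program identifies successive unobservable attacks on phasor measurement unit (PMU) data. The program separates a low-rank matrix from a transformed column-sparse matrix. Its original analysis introduces an oracle problem and builds a dual certificate from an infinite series of operators. We instead compare an arbitrary minimizer with two explicit feasible pairs. The first comparison confines the column support, and the second determines the column space. The proof covers the whole original range of the regularization weight, and in fact a larger one. The same comparisons give the guarantee for noisy measurements, with smaller error bounds.
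\end{abstract}

\begin{IEEEkeywords}
data attacks, exact recovery condition, low-rank matrix, outlier pursuit.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{ower} system operators infer the state of the grid from measurements sent over a communication network. An intruder who knows the grid can alter several measurements so that together they describe a false but consistent state \cite{LNR11}. A residual test at a single time instant cannot reveal such an ``unobservable'' attack.

Gao et al.\ \cite{G16} proposed to identify these attacks from time series. They model PMU data as a low-rank matrix plus a known transform of a column-sparse matrix, and they separate the two by convex optimization. Their main result \cite[Theorem 1]{G16} states that the solution reveals the attacked channels and the column space of the true data. The difficulty is that the true pair of matrices is usually not a minimizer. Following \cite{XCS12}, they therefore obtain a candidate from an auxiliary oracle problem and then certify its optimality.

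This paper proves the theorem without producing a candidate. The intuition is that all rows of the data lie in one subspace, spanned by the true rows and the attacked directions. Projecting a decomposition onto this subspace leaves the data unchanged, and it lowers the cost if the decomposition blames a bus that was not attacked. Once such buses are excluded, the recovered and true low-rank matrices differ only along the attacked directions. Neither matrix loses rank when those directions are removed, so their column spaces coincide.

We make three contributions. (1) We prove \cite[Theorem 1]{G16} from elementary norm inequalities, with no oracle problem, subgradient, or duality. (2) We obtain a weaker recovery condition, which is sharp when the transform is the identity. (3) We deduce the noisy guarantee \cite[Theorem 2]{G16} from the same lemmas.

Section \ref{sec:model} gives the model and reviews earlier work. Sections \ref{sec:clean} and \ref{sec:noise} treat noiseless and noisy data. Section \ref{sec:ex} examines the hypotheses through examples, and Section \ref{sec:con} concludes. The Appendix proves the three lemmas and the noisy guarantee.

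\section{Problem Formulation and Related Work}\label{sec:model}

\subsection{Low-rank measurements}

A grid with $n$ buses is observed through $p$ PMU channels at $t$ instants. The operator receives every entry of
\begin{equation}
M=\bar L+\bar CW^T+N\in\C^{t\times p},\qquad \|N\|_F\le\eta .
\end{equation}
The true data $\bar L$ have rank $r$ and compact singular value decomposition (SVD) $\bar U\bar\Sigma\bar V^\dagger$. The matrix $W\in\C^{p\times n}$ is known and has unit-norm columns. The matrix $\bar C\in\C^{t\times n}$ describes the attack on the bus voltages. The \emph{column support} of a matrix is the index set of its nonzero columns. Table \ref{tab} lists the remaining notation.

\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|l|l|}
\hline
$X_i$, $X_{\mathcal I}$ & column $i$ of $X$; the columns indexed by $\mathcal I$\\
$X^\ddagger$, $X^\dagger$, $\col X$ & conjugate; conjugate transpose; column space\\
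$\|X\|$, $\|X\|_F$, $\|X\|_*$ & spectral, Frobenius, and nuclear norms\\
$\|X\|_{1,2}$, $\|X\|_{\infty,2}$ & $\sum_i\|X_i\|$ and $\max_i\|X_i\|$\\
\hline
\end{tabular}
\end{table}

We write $A:=W^\ddagger$, so that $CW^T=CA^\dagger=\sum_iC_iA_i^\dagger$. Besides the triangle inequality, we use three standard properties of the nuclear norm. For vectors $x,y$, matrices $X,Y$, and an orthogonal projector $T$,
\begin{equation}\label{eq:facts}
\|xy^\dagger\|_*=\|x\|\|y\|,\qquad \|XT\|_*\le\|X\|_*,\qquad \|XY\|_*\le\tfrac12\big(\|X\|_F^2+\|Y\|_F^2\big).
\end{equation}

\subsection{Attacked buses and attacked channels}

Let $\Ib$ be the column support of $\bar C$, and let $\Jb$ be that of $\bar D:=\bar CW^T$. These are the attacked buses and the attacked channels. The identification of $\Jb$ in \cite{G16} relies on two properties of the attack.
\begin{itemize}
\item[(A1)] No nonzero column of $\bar D$ lies in $\col\bar L$.
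\item[(A2)] Every channel that depends on an attacked bus is attacked: $W_{ji}=0$ whenever $i\in\Ib$ and $j\notin\Jb$.
\end{itemize}
Property (A1) is the standing assumption of \cite[Section II-A]{G16}. Property (A2) is used implicitly in \cite[Appendix B]{G16}, in the step that $\Delta W^T$ is supported on $\Jb$ whenever $\Delta$ is supported on $\Ib$. It holds, for instance, if the nonzero columns of $\bar C$ are linearly independent. We use the two properties only in the last step of the proof. Section \ref{sec:cancel} shows that this step is false without (A2), and explains how to find $\Jb$ in that case.

\subsection{Connections to earlier work}

For $W=I$, the program considered here is the Outlier Pursuit of Xu, Caramanis, and Sanghavi \cite{XCS12}, proposed independently by McCoy and Tropp \cite{MT11}. Ref.~\cite{XCS12} introduced the analysis by an oracle problem and a dual certificate, and \cite{G16} extended it to general $W$. There the certificate is defined through a Neumann series, four conditions on it are verified, and a further argument passes from the oracle solution to all solutions. Dual certificates are also used for related models with column outliers \cite{LXY12,ZLZ15}. We know of no earlier proof of the theorem of \cite{G16} that avoids them.

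Our argument draws on three existing ideas. Tropp \cite{T04} analyzes basis pursuit by projecting the wrong atoms onto the span of the right ones and comparing $\ell_1$ costs. Lemmas \ref{lem:split} and \ref{lem:exchange} adapt his exact recovery condition to a cost with a nuclear norm term. That minimizers of a nuclear norm program are confined to a subspace determined by the data is familiar from low-rank representation \cite[Lemma 1]{LXY12}. Finally, for $W=I$ and real data, Lemma \ref{lem:lev} is the leverage bound of \cite[Theorem 3.2]{MT11}, obtained there by duality. We prove it directly for every $W$. None of these results is assumed below.

\section{Attack Identification without Noise}\label{sec:clean}

\subsection{The method and its guarantee}

\noindent\textbf{Method 1} (\cite{G16}). Given a weight $\lambda>0$, find a solution $(L^*,C^*)$ of
\begin{equation}\label{eq:opt}
\min_{L,C}\ f(L,C):=\|L\|_*+\lambda\|C\|_{1,2}\quad\text{s.t.}\quad \|M-L-CW^T\|_F\le\eta .
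\end{equation}
Return the compact SVD $L^*=U^*\Sigma^*V^{*\dagger}$ and the column support $\J^*$ of $D^*:=C^*W^T$.

\medskip
The guarantee is expressed through
\[
\epsilon:=\|\bar V^\dagger A\|_{\infty,2},\qquad
\mu:=\max_{i\ne j}|A_i^\dagger A_j|,\qquad
\sigma_k:=\max_{|\mathcal I|\le k}\|(A_{\mathcal I}^\dagger A_{\mathcal I})^{-1}\| .
\]
The last two quantities are the same for $A$ and $W$. For $\tilde\psi\in(0,1)$, put $a:=1+(2-\tilde\psi)^{-1}$ and
\begin{equation}\label{eq:range}
\lambda_{\min,k}:=\frac{a\epsilon}{1-ak\sigma_k\mu},\qquad
\lambda_{\max,k}:=\sqrt{\frac{\tilde\psi}{k\sigma_k}} .
\end{equation}
These formulas presuppose, here and in \cite{G16}, that $\sigma_k$ is finite and that the denominator of $\lambda_{\min,k}$ is positive (see Section \ref{sec:denom}).

\begin{theorem}[{\cite[Theorem 1]{G16}}]\label{thm:main}
Let $\eta=0$, $\tilde k\ge1$, $|\Ib|\le\tilde k$, and $\lambda\in[\lambda_{\min,\tilde k},\lambda_{\max,\tilde k}]$. Then every output of Method 1 satisfies
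\begin{equation}\label{eq:space}
C^*_{\Ib^c}=0\quad\text{and}\quad U^*U^{*\dagger}=\bar U\bar U^\dagger .
\end{equation}
Under (A1) and (A2), it also satisfies
\begin{equation}\label{eq:channels}
\J^*=\Jb\quad\text{and}\quad L^*_{\J^{*c}}=\bar L_{\Jb^c}.
\end{equation}
\end{theorem}

The statement in \cite{G16} additionally requires $\tilde k\mu\le c$, for a constant $c\in(0,1)$ tied to $\tilde\psi$ by an inequality. We need neither this requirement nor the inequality.

\subsection{Discussion of the range of $\lambda$}

Set
\[
\kappa:=\tilde k\sigma_{\tilde k},\qquad m:=\kappa\mu,\qquad
\gamma:=\lambda m+\frac{(1+m)\epsilon}{\sqrt{1-\kappa\epsilon^2}} .
\]
The proof uses the hypothesis on $\lambda$ only through
\begin{equation}\label{eq:cond}
\kappa\epsilon^2<1,\qquad \kappa\lambda^2<1,\qquad \gamma<\lambda .
\end{equation}
We check these inequalities. The upper bound on $\lambda$ gives $\kappa\lambda^2\le\tilde\psi<1$. The lower bound gives $\epsilon/\lambda+m\le1/a\le2/3$. Hence $\kappa\epsilon^2\le4/9$ and $(1-\kappa\epsilon^2)^{-1/2}\le3/\sqrt5<7/5$. Therefore
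\[
\frac\gamma\lambda\le m+\frac75(1+m)\Big(\frac23-m\Big)=1-\frac{(1-4m)^2+5m^2}{15}<1 .
\]

Condition \eqref{eq:cond} is strictly weaker than the original hypothesis. For example, when $W=I$, some $\lambda$ satisfies \eqref{eq:cond} exactly when $\tilde k\epsilon^2<1/2$. The interval given by \eqref{eq:range} is nonempty only when $\tilde k\epsilon^2\le\tilde\psi/a^2<1/4$.

\subsection{Proof of Theorem \ref{thm:main}}

Let $\Pi$ and $T$ be the orthogonal projectors of $\C^p$ onto $\col A_\Ib$ and $\col\bar V+\col A_\Ib$, respectively. Matrices with no columns have norm zero and span $\{0\}$. Since $\Pi=A_\Ib(A_\Ib^\dagger A_\Ib)^{-1}A_\Ib^\dagger$, every matrix $V$ with $p$ rows satisfies
\begin{equation}\label{eq:angle}
\|\Pi V\|^2=\|V^\dagger\Pi V\|\le\sigma_{\tilde k}\|V^\dagger A_\Ib\|_F^2\le\kappa\|V^\dagger A\|_{\infty,2}^2 .
\end{equation}

Using the direction $A_j$ of an unattacked bus costs $\lambda$ per unit in \eqref{eq:opt}. The first lemma shows that its projection can be produced at cost $\gamma$.

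\begin{lemma}\label{lem:split}
Suppose $\kappa\epsilon^2<1$. For each $j\notin\Ib$ there are vectors $\ell^j$ and $\beta^j$ such that
\[
TA_j=\ell^j+A_\Ib\beta^j\quad\text{and}\quad\|\ell^j\|+\lambda\|\beta^j\|_1\le\gamma .
\]
\end{lemma}

Making this replacement for all $j\notin\Ib$ gives our first comparison.

\begin{lemma}\label{lem:exchange}
Suppose $\kappa\epsilon^2<1$. For each pair $(L,C)$ there is a pair $(L',C')$ such that
\[
L'+C'A^\dagger=(L+CA^\dagger)T\quad\text{and}\quad f(L',C')\le f(L,C)-(\lambda-\gamma)\|C_{\Ib^c}\|_{1,2}.
\]
\end{lemma}

The second comparison moves a small rank-one term from $L^*$ into one column of $C^*$.

\begin{lemma}\label{lem:lev}
For any $\eta\ge0$ and $\lambda>0$, every solution of \eqref{eq:opt} satisfies $\|V^{*\dagger}A\|_{\infty,2}\le\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the buses.} Since $M=\bar L+\bar C_\Ib A_\Ib^\dagger$, we have $MT=M$. Thus Lemma \ref{lem:exchange}, applied to $(L^*,C^*)$, produces a feasible pair. As $\gamma<\lambda$, optimality forces $C^*_{\Ib^c}=0$.

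\emph{Step 2: the column space.} By Step 1, $L^*-\bar L=(\bar C-C^*)_\Ib A_\Ib^\dagger$. Hence
\[
U^*\Sigma^*V^{*\dagger}(I-\Pi)=\bar U\bar\Sigma\bar V^\dagger(I-\Pi).
\]
By \eqref{eq:angle} and Lemma \ref{lem:lev}, $\|\Pi V^*\|^2\le\kappa\lambda^2<1$ and $\|\Pi\bar V\|^2\le\kappa\epsilon^2<1$. So $V^{*\dagger}(I-\Pi)$ and $\bar V^\dagger(I-\Pi)$ both have full row rank. The two sides of the display therefore have column spaces $\col U^*$ and $\col\bar U$, which proves \eqref{eq:space}.

\emph{Step 3: the channels.} If $j\in\Jb$, then $D^*_j-\bar D_j=\bar L_j-L^*_j\in\col\bar L$, so $D_j^*\ne0$ by (A1). If $j\notin\Jb$, then $D_j^*=\sum_{i\in\Ib}W_{ji}C_i^*=0$ by (A2), and so $L_j^*=M_j=\bar L_j$. This proves \eqref{eq:channels}.
\end{proof}

\section{Attack Identification with Noise}\label{sec:noise}

For noisy data, \cite{G16} uses the narrower range with endpoints
\[
\lambda'_{\min,k}:=\frac{a\epsilon}{1/2-ak\sigma_k\mu},\qquad \lambda'_{\max,k}:=\frac12\lambda_{\max,k},
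\]
where the denominator is again positive. Let $\theta:=\min(t,p)$.

\begin{theorem}\label{thm:noise}
Let $\max(1,|\Ib|)\le k\le\tilde k$ and $\lambda\in[\lambda'_{\min,\tilde k},\lambda'_{\max,\tilde k}]$. For every solution of \eqref{eq:opt} there is a pair $(\tilde L,\tilde C)$ with $\tilde L+\tilde CW^T=\bar L+\bar CW^T$, $\col\tilde L\subseteq\col\bar L$, and $\tilde C_{\Ib^c}=0$, such that
\[
\|L^*-\tilde L\|_F\le B:=\frac{2\eta\,(1+\sqrt\theta/\lambda)}{\sqrt{1-\tilde\psi/4}},\qquad
\|C^*-\tilde C\|_F\le\sqrt{\sigma_k}\,B+\frac{2\eta\sqrt\theta}{\lambda}.
\]
\end{theorem}

With $\omega_j:=\sqrt{1+(j-1)\mu}$ and $s:=\sqrt{\theta+3r}$, the corresponding bounds in \cite[Theorem 2]{G16} are
\[
\Big(2-\tilde\psi+\frac{\lambda+(2-\tilde\psi)\omega_n}{\lambda}s\Big)\frac{2\eta}{1-\tilde\psi}
\quad\text{and}\quad
\Big(1+\frac{\lambda+\omega_n}{\lambda}s\Big)\frac{2\eta\sigma_k\omega_k}{1-\tilde\psi}+\frac{2\eta s}{\lambda}.
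\]
Theorem \ref{thm:noise} implies both, because $\omega_j\ge1$, $\sigma_k\ge1$, $s\ge\sqrt\theta$, and $1-\tilde\psi<\sqrt{1-\tilde\psi/4}$. Its proof is a quantitative form of Steps 1 and 2 above and is given in the Appendix.

\section{Examples}\label{sec:ex}

Throughout this section $\eta=0$, $t=2$, and $e_1,e_2$ is the standard basis of $\C^2$.

\subsection{Sharpness for the identity transform}

The threshold $\tilde k\epsilon^2<1/2$ for $W=I$ cannot be improved by any method, for a reason of the kind noted in \cite[Section III]{XCS12}. Let $M$ have $\tilde k$ columns equal to $e_1$ and $\tilde k$ columns equal to $e_2$. Take either $\bar L=e_1(1,\dots,1)$ or $\bar L=e_2(1,\dots,1)$, with $\bar C=M-\bar L$. Both choices satisfy (A1), (A2), $|\Ib|=\tilde k$, and $\tilde k\epsilon^2=1/2$. They have the same data but different column spaces.

\subsection{Attacks that cancel in a channel}\label{sec:cancel}

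To see that \eqref{eq:channels} needs (A2), take $p=3$, $n=2$, and the orthonormal vectors
\[
W_1=\tfrac13(2,2,-1)^T,\qquad W_2=\tfrac13(-1,2,2)^T,\qquad v=\tfrac13(2,-1,2)^T .
\]
Let $\bar L=e_1v^T$ and $\bar C=(e_1+e_2)(1,2)$. Then $\bar D=(e_1+e_2)(0,2,1)$, so $\Jb=\{2,3\}$ and (A1) holds. Here $\epsilon=\mu=0$ and $\sigma_2=1$. All numerical hypotheses of \cite{G16} hold with $\tilde k=2$, $\tilde\psi=1/8$, and $c=\lambda=1/4$.

By \eqref{eq:space}, $C^*=\bar C+e_1(x_1,x_2)$, where $(x_1,x_2)$ minimizes
\[
\sqrt{1+|x_1|^2+|x_2|^2}+\lambda\sqrt{|1+x_1|^2+1}+\lambda\sqrt{|2+x_2|^2+4}.
\]
The minimizer is real, and $D_1^*=(2x_1-x_2)e_1/3$. Suppose $x_2=2x_1$. Then the last two terms have equal derivatives in their respective variables, so stationarity gives $x_1=x_2$, and both vanish. But the gradient at the origin is nonzero. Hence $1\in\J^*\setminus\Jb$.

The attacked channels can still be found from the output. Under (A1) alone, \eqref{eq:space} shows that $\Jb$ is the column support of $(I-U^*U^{*\dagger})M=(I-\bar U\bar U^\dagger)\bar D$.

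\subsection{The denominator of $\lambda_{\min}$}\label{sec:denom}

A negative denominator in \eqref{eq:range} would admit arbitrarily small $\lambda$. This happens, for example, when $p=n=2$, $\tilde k=1$, and $\mu=0.9$. Then $A$ is invertible, so Lemma \ref{lem:lev} forces $L^*=0$ for small $\lambda$, whatever $\bar L$ is. The denominator must therefore be taken positive.

\section{Conclusion}\label{sec:con}

The recovery guarantees of \cite{G16} follow from two direct comparisons of objective values, one for each end of the admissible range of $\lambda$. The lower bound makes it wasteful to blame an unattacked bus. The upper bound keeps the attacked directions out of the recovered row space. Like the original theorems, our analysis assumes complete measurements. Missing entries would require a further idea, since multiplication by $T$ mixes observed and unobserved entries.

\section*{Appendix}

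\subsection*{A. Proof of Lemma \ref{lem:split}}

\begin{proof}
Define
\[
\beta:=(A_\Ib^\dagger A_\Ib)^{-1}A_\Ib^\dagger A_j,\qquad h:=A_j-A_\Ib\beta=(I-\Pi)A_j,\qquad \ell:=Th .
\]
Then $TA_j=\ell+A_\Ib\beta$. The vector $A_\Ib^\dagger A_j$ has at most $\tilde k$ entries, each of modulus at most $\mu$. Thus
\[
\|\beta\|_1\le\sqrt{\tilde k}\,\|\beta\|\le\tilde k\sigma_{\tilde k}\mu=m,\qquad
\|\bar V^\dagger h\|\le\epsilon+\epsilon\|\beta\|_1\le(1+m)\epsilon .
\]
Since $\ell\in\col\bar V+\col A_\Ib$ and $\Pi\ell=\Pi h=0$, we can write $\ell=(I-\Pi)\bar V\alpha$ for some vector $\alpha$. By \eqref{eq:angle}, $\|\ell\|^2\ge(1-\kappa\epsilon^2)\|\alpha\|^2$. Therefore
\[
\|\ell\|^2=h^\dagger\ell=h^\dagger\bar V\alpha\le(1+m)\epsilon\|\alpha\|\le\frac{(1+m)\epsilon}{\sqrt{1-\kappa\epsilon^2}}\,\|\ell\| ,
\]
and $\|\ell\|+\lambda\|\beta\|_1\le\gamma$ follows.
\end{proof}

\subsection*{B. Proof of Lemma \ref{lem:exchange}}

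\begin{proof}
With the vectors of Lemma \ref{lem:split}, set
\[
L':=LT+\sum_{j\notin\Ib}C_j(\ell^j)^\dagger,\qquad
C'_\Ib:=C_\Ib+\sum_{j\notin\Ib}C_j(\beta^j)^\dagger,\qquad C'_{\Ib^c}:=0 .
\]
Since $A_\Ib^\dagger T=A_\Ib^\dagger$ and $A_j^\dagger T=(\ell^j)^\dagger+(\beta^j)^\dagger A_\Ib^\dagger$, we have $L'+C'A^\dagger=(L+CA^\dagger)T$. The triangle inequality and \eqref{eq:facts} give
\[
f(L',C')\le\|L\|_*+\lambda\|C_\Ib\|_{1,2}+\sum_{j\notin\Ib}\|C_j\|\big(\|\ell^j\|+\lambda\|\beta^j\|_1\big)
\le f(L,C)-(\lambda-\gamma)\|C_{\Ib^c}\|_{1,2}.\qedhere
\]
\end{proof}

\subsection*{C. Proof of Lemma \ref{lem:lev}}

\begin{proof}
Write $L^*=U\Sigma V^\dagger$, fix $i$, and let $z:=V^\dagger A_i$. For $\tau>0$, add $\tau Uz$ to column $i$ of $C^*$ and replace $L^*$ by
\[
L^*-\tau UzA_i^\dagger=(U\Sigma^{1/2})\big(\Sigma^{1/2}V^\dagger-\tau\Sigma^{-1/2}zA_i^\dagger\big).
\]
The sum $L+CA^\dagger$ is unchanged, so the new pair is feasible. The two factors have squared Frobenius norms $\tr\Sigma$ and $\tr\Sigma-2\tau\|z\|^2+O(\tau^2)$. By \eqref{eq:facts}, the new objective value is at most
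\[
f(L^*,C^*)-\tau\|z\|^2+\lambda\tau\|z\|+O(\tau^2).
\]
Letting $\tau\to0$, optimality gives $\|z\|\le\lambda$.
\end{proof}

\subsection*{D. Proof of Theorem \ref{thm:noise}}

\begin{proof}
The hypotheses give $\kappa\lambda^2\le\tilde\psi/4$ and $\epsilon/\lambda+m\le1/3$. Thus $\kappa\epsilon^2\le1/36$ and $(1+m)/\sqrt{1-\kappa\epsilon^2}\le8/\sqrt{35}<3/2$. It follows that $\gamma\le\frac32(\lambda m+\epsilon)\le\lambda/2$.

\emph{Step 1.} Let $R:=M-L^*-C^*A^\dagger$, and apply Lemma \ref{lem:exchange} to $(L^*,C^*)$. Since $M(I-T)=N(I-T)$, the pair $(L'+N(I-T),C')$ has residual $RT$ and is feasible. Optimality gives
\begin{equation}\label{eq:off}
\frac\lambda2\|C^*_{\Ib^c}\|_{1,2}\le\|N(I-T)\|_*\le\sqrt\theta\,\eta .
\end{equation}
Let $\Delta$ agree with $C^*-\bar C$ on the columns in $\Ib$ and vanish elsewhere. Then
\begin{equation}\label{eq:F}
F:=L^*-\bar L+\Delta A^\dagger=N-R-C^*_{\Ib^c}A_{\Ib^c}^\dagger
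\quad\text{satisfies}\quad\|F\|_F\le2\eta(1+\sqrt\theta/\lambda).
\end{equation}

\emph{Step 2.} Put $P:=\bar U\bar U^\dagger$, $\tilde C:=\bar C+P\Delta$, and $\tilde L:=\bar L-P\Delta A^\dagger$. This pair has the required sum, column space, and support. Write
\[
(I-P)F=X+Y,\qquad X:=(I-P)L^*,\quad Y:=(I-P)\Delta A^\dagger .
\]
We have $X=XV^*V^{*\dagger}$ and $Y=Y\Pi$. By \eqref{eq:angle} and Lemma \ref{lem:lev}, $\|\Pi V^*\|\le\rho:=\tilde\psi^{1/2}/2$. Hence $|\tr(XY^\dagger)|\le\rho\|X\|_F\|Y\|_F$, and
\[
\|(I-P)F\|_F^2\ge\|X\|_F^2+\|Y\|_F^2-2\rho\|X\|_F\|Y\|_F\ge(1-\rho^2)\max\big(\|X\|_F^2,\|Y\|_F^2\big).
\]
Together with \eqref{eq:F}, this gives $\|Y\|_F\le B$. Since $L^*-\tilde L=PF+X$, it also gives
\[
\|L^*-\tilde L\|_F^2=\|PF\|_F^2+\|X\|_F^2\le\frac{\|F\|_F^2}{1-\rho^2}\le B^2 .
\]
Finally, $\Delta$ is supported on $\Ib$, so $\|(I-P)\Delta\|_F\le\sqrt{\sigma_k}\,\|Y\|_F$. By \eqref{eq:off},
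\[
\|C^*-\tilde C\|_F\le\|(I-P)\Delta\|_F+\|C^*_{\Ib^c}\|_{1,2}\le\sqrt{\sigma_k}\,B+\frac{2\eta\sqrt\theta}{\lambda}.\qedhere
\]
\end{proof}

\end{document}
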